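\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}^2}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\tW}{\widetilde{W}}

\title{Optimal allocation of carbon allowances in a frictionless market\\ A proof by completing the square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the main theorem of Aïd and Biagini on the dynamic regulation of a carbon market. In their setting, risk-neutral firms with linear-quadratic abatement costs and a quadratic terminal penalty trade allowances without frictions, and a regulator seeks a given expected emission reduction at least social cost. Earlier proofs begin by computing the equilibrium for an arbitrary allocation. We avoid this step by completing the square in each firm's cost at one constant price. The resulting identity gives the minimum cost and all the optimal allocations, and it forces efforts, and hence the price, to be constant. No stochastic differential equation is solved. We also correct the sign of the optimal trading rate stated in the original preprint.
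\end{abstract}

\section{Introduction}

The Market Stability Reserve made the supply of allowances in the European carbon market depend on the state of that market. This raises the question of how supply should ideally respond to economic shocks. Aïd and Biagini (2021) \cite{AB} answered it in a continuous-time Stackelberg game, built on the model of Kollenberg and Taschini (2016) \cite{KT}. Their main result, \cite[Theorem 5.1]{AB}, concerns a frictionless market with linear-quadratic costs. It says that the regulator should absorb the aggregate shock to emissions, that she can do so in many ways, and that the allowance price and the abatement efforts are then constant.

The proof in \cite{AB} works backwards through the game. It finds each firm's response to an arbitrary price, then the equilibrium price for an arbitrary allocation, and finally minimises over allocations. The shortest variant we know is due to Aïd, Arduca, Biagini and Taschini (2025) \cite{AABT}, in a related model with production and inflation. They use Jensen's inequality for the last stage and keep the first two. More recently, Bonesini and Lanaro (2026) \cite{BL} and Aïd, Cannerozzi and Ferrari (2026) \cite{ACF} have studied optimal supply in different, mean-field, models.

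Our proof needs neither the general best response nor the general equilibrium price. When the market clears, payments for allowances cancel, so the social cost is the sum of the firms' costs computed at \emph{any} price we like. At a suitable constant price, each firm's cost is a constant plus two squares. This bounds the social cost from below. Moreover, strategies that make the squares vanish are optimal for each firm separately, so if they clear the market they form an equilibrium which attains the bound.

The ingredients are classical. That a competitive permit market minimises total cost goes back to Montgomery (1972) \cite{Mo}; see Rubin (1996) \cite{Ru} for banking, and Carmona et al.\ (2009, 2010) \cite{CFH,CFHP} for stochastic models. Supporting a planner's optimum by a price and suitable endowments is the idea of the second welfare theorem. That an ideal instrument is state-contingent was already noted by Weitzman (1974) \cite{We}. The model, the theorem and the policy that tracks each firm's shocks belong to \cite{AB}. Our contribution is the short derivation, together with an exact description of the optimal allocations when trading rates are square integrable.

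Section~\ref{sec:model} sets up the game. Sections~\ref{sec:firm} and~\ref{sec:market} contain the facts we need on firms and on equilibria. The theorem is proved in Section~\ref{sec:reg}, and Section~\ref{sec:comp} compares the proofs. No outside result on the model is used. References to statements and formulas of \cite{AB} are to the February 2021 preprint; we have not compared it with the journal version.

\section{The model}\label{sec:model}

There are $N\ge2$ firms and a horizon $T>0$. The filtration is the augmented filtration of a standard Brownian motion $(\tW^0,\dots,\tW^N)$, and $\E_t$ is the conditional expectation at time $t$. Firm $i$ is exposed to the noise $W^i=k_i\tW^0+\sqrt{1-k_i^2}\,\tW^i$, where $|k_i|\le1$. If it abates at rate $\alpha^i$, its total emissions are $\mu_iT-\int_0^T\alpha^i_t\,dt+\sigma_iW^i_T$. It buys allowances at rate $\beta^i$, and it receives a cumulative allocation $A^i_t$, counted net of the trend $\mu_it$. Its final bank position is therefore
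\begin{equation}\label{eq:bank}
X^i_T=Z^i+\int_0^T(\alpha^i_t+\beta^i_t)\,dt,\qquad Z^i:=A^i_T-\sigma_iW^i_T .
\end{equation}
Taking the price process $P$ as given, it minimises
\[
J^i(\alpha^i,\beta^i;P)=\E\Big[\int_0^T\big(c_i(\alpha^i_t)+P_t\beta^i_t\big)dt+\lambda(X^i_T)^2\Big],
\qquad c_i(y)=h_iy+\frac{y^2}{2\eta_i}.
\]
A bar denotes an average over firms, and $\bar H:=\frac1N\sum_i\eta_ih_i$.

\medskip
\noindent{\bf Assumptions.} The constants $h_i,\eta_i,\sigma_i,\lambda$ and $\bar\mu$ are positive. Controls and prices lie in the space $\LL$ of progressively measurable processes that are square integrable for $\mathbb P\otimes dt$, and equalities between them hold almost everywhere. Each $A^i$ is the sum of a square-integrable adapted finite variation process, possibly with jumps, and a square-integrable stochastic integral.
\medskip

Fix $\bA=(A^1,\dots,A^N)$. A profile $(\alpha^i,\beta^i)_{i\le N}$ is \emph{clearing} if $\sum_i\beta^i=0$. An \emph{equilibrium} is a price $P$ together with a clearing profile in which each $(\alpha^i,\beta^i)$ minimises $J^i(\,\cdot\,;P)$. The \emph{social cost} of a profile is
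\begin{equation}\label{eq:C}
C=\sum_{i=1}^N\E\Big[\int_0^Tc_i(\alpha^i_t)\,dt+\lambda(X^i_T)^2\Big].
\end{equation}
For a clearing profile the payments cancel, so
\begin{equation}\label{eq:cancel}
C=\sum_{i=1}^NJ^i(\alpha^i,\beta^i;P)\qquad\text{for \emph{every} }P\in\LL .
\end{equation}

The regulator wants expected emissions to equal $\rho N\bar\mu T$, where $0<\rho<1$. This means
\begin{equation}\label{eq:target}
\E\int_0^T\bar\alpha_t\,dt=rT,\qquad r:=(1-\rho)\bar\mu .
\end{equation}
Define the constants
\begin{equation}\label{eq:const}
p:=\frac{\bar H+r}{\bar\eta},\qquad a_i:=\eta_i(p-h_i),\qquad x:=-\frac{p}{2\lambda},\qquad \ell:=x-rT .
\end{equation}
They are chosen so that $\bar a=r$ and all marginal costs agree: $c_i'(a_i)=-2\lambda x=p$. The last one is the constant $\ell(\rho)$ of \cite{AB}:
\[
\ell=-\frac1{2\lambda\bar\eta}\Big[\bar H+(1+2\lambda\bar\eta T)(1-\rho)\bar\mu\Big]<0 .
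\]
To state the theorem in its original terms, we write
\[
M^i_t:=\E_t[A^i_T]=M^i_0+\sum_{j=0}^N\int_0^t\gamma^{i,j}_s\,d\tW^j_s ,\qquad\text{so that}\quad M^i_0=\E[A^i_T]=\E[Z^i].
\]
The \emph{regulator's problem} is to minimise $C$ over the allocations with $\bar M_0=\ell$ and their equilibria. Proposition~\ref{prop:eq} shows that the choice of equilibrium does not affect the cost, and that the constraint $\bar M_0=\ell$ is equivalent to the target \eqref{eq:target}.

\section{The firm's cost}\label{sec:firm}

For a strategy of firm $i$, put
\[
D^i:=\E\Big[\int_0^T\frac{(\alpha^i_t-a_i)^2}{2\eta_i}\,dt+\lambda(X^i_T-x)^2\Big]\ \ge0 .
\]

\begin{Lemma}\label{lem:firm}
Let $A^i$ be any allocation.
\begin{enumerate}[\upshape(i)]
\item At the constant price $p$, every strategy satisfies
\begin{equation}\label{eq:square}
J^i(\alpha^i,\beta^i;p)=D^i-pM^i_0-\frac{Ta_i^2}{2\eta_i}-\lambda x^2 .
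\end{equation}
In particular, a strategy with $D^i=0$ is a best response to $p$.
\item A best response to any price $P\in\LL$ satisfies $\alpha^i=\eta_i(P-h_i)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) For real $y$ and $z$,
\begin{equation}\label{eq:scalar}
c_i(y)=py-\frac{a_i^2}{2\eta_i}+\frac{(y-a_i)^2}{2\eta_i},\qquad
\lambda z^2=-pz-\lambda x^2+\lambda(z-x)^2 .
\end{equation}
Insert these in $J^i$, with $y=\alpha^i_t$ and $z=X^i_T$. By \eqref{eq:bank}, the linear terms add up to
\[
p\,\E\Big[\int_0^T(\alpha^i_t+\beta^i_t)\,dt-X^i_T\Big]=-pM^i_0 .
\]
(ii) Let $v=\eta_i(P-h_i)-\alpha^i$. Switching to $(\alpha^i+v,\beta^i-v)$ leaves $X^i_T$ unchanged. It changes the running cost by $c_i(\alpha^i+v)-c_i(\alpha^i)-Pv=-v^2/(2\eta_i)$. Optimality forces $v=0$.
\end{proof}

\section{Market equilibrium}\label{sec:market}

Part (i) below is the first welfare theorem. Part (ii) only interprets the regulator's constraint, and is not used afterwards.

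\begin{Proposition}\label{prop:eq}
Consider an allocation $\bA$ and an equilibrium for it.
\begin{enumerate}[\upshape(i)]
\item No clearing profile for $\bA$ has a lower social cost. Hence all equilibria for $\bA$ cost the same.
\item The target \eqref{eq:target} is met if and only if $\bar M_0=\ell$.
\end{enumerate}
\end{Proposition}

\begin{proof}
(i) Use \eqref{eq:cancel} with the equilibrium price $P$. The equilibrium minimises every summand.

(ii) Let $q=\frac1T\E\int_0^TP_t\,dt$. The polynomial $\varepsilon\mapsto J^i(\alpha^i,\beta^i+\varepsilon;P)$ is minimal at $0$, where its derivative is $Tq+2\lambda T\,\E[X^i_T]$. So $\E[X^i_T]=-q/(2\lambda)$. Averaging Lemma~\ref{lem:firm}(ii), and then \eqref{eq:bank}, gives
\[
\E\int_0^T\bar\alpha_t\,dt=rT+\bar\eta T(q-p),\qquad
\bar M_0=\ell-\Big(\frac1{2\lambda}+\bar\eta T\Big)(q-p).
\]
Each of the two conditions is thus equivalent to $q=p$.
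\end{proof}

\section{Optimal dynamic regulation}\label{sec:reg}

\subsection{Main result}

Items (1)--(7) below are numbered as in \cite[Theorem 5.1]{AB}. For the sign in (6), see Remark~\ref{rem:sign}.

\begin{Theorem}\label{thm:main}
In the frictionless model of Section~\ref{sec:model}, an allocation solves the regulator's problem if and only if there are $u^1,\dots,u^N\in\LL$ such that
\begin{equation}\label{eq:opt}
\sum_{i=1}^Nu^i=0\qquad\text{and}\qquad A^i_T=\ell+\sigma_iW^i_T+\int_0^Tu^i_t\,dt\quad\text{for all }i .
\end{equation}
Moreover, the following hold, where {\upshape(4)--(6)} refer to any equilibrium of any optimal allocation.
\begin{enumerate}[\upshape(1)]
\item Optimal allocations give a price with zero volatility, and they satisfy
\begin{equation}\label{eq:gamma}
\sum_{i=1}^N\gamma^{i,0}=\sum_{i=1}^N\sigma_ik_i,\qquad
\sum_{i=1}^N\gamma^{i,j}=\sigma_j\sqrt{1-k_j^2}\quad(1\le j\le N).
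\end{equation}
The optimal $\gamma$ is not unique. One choice is firm-by-firm tracking, $M^i=M^i_0+\sigma_iW^i$, that is, $\gamma^{i,0}=\sigma_ik_i$, $\gamma^{i,i}=\sigma_i\sqrt{1-k_i^2}$, and $\gamma^{i,j}=0$ otherwise.
\item The optimal vectors $(M^1_0,\dots,M^N_0)$ are exactly those with sum $N\ell$, for instance $(\ell,\dots,\ell)$. Each can be combined with firm-by-firm tracking.
\item Optimal allocations are not unique. One of them is $A^i_t=M^i_t=\ell+\sigma_iW^i_t$.
\item The price is constant: $P=p=\big(\bar H+(1-\rho)\bar\mu\big)/\bar\eta$.
\item The efforts are unique and constant: $\alpha^i=a_i=\eta_i(p-h_i)$. Also $X^i_T=x$.
\item The optimal trading rates of firm $i$ are exactly the $\beta^i\in\LL$ with
\begin{equation}\label{eq:trade}
\int_0^T\beta^i_t\,dt=\hat B^i_T:=x-Ta_i-Z^i .
\end{equation}
They are not unique, even under market clearing. For the allocation in {\upshape(3)}, $\hat B^i_T$ is deterministic, and the following constant rates are optimal and clear the market:
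\begin{equation}\label{eq:rate}
\beta^i=r-a_i=-\frac1T\Big(\frac{1+2\lambda\eta_iT}{2\lambda}\,p+\ell-\eta_ih_iT\Big).
\end{equation}
\item The minimum social cost is
\[
\hat C=\frac N{4\lambda}(1+2\lambda\bar\eta T)\,p^2-\frac T2\sum_{i=1}^N\eta_ih_i^2 .
\]
\end{enumerate}
\end{Theorem}

\begin{proof}
\emph{Lower bound.} Take any allocation with $\bar M_0=\ell$ and any clearing profile. Use \eqref{eq:cancel} at the price $p$ and sum \eqref{eq:square} over $i$. Since $-pN\ell=2N\lambda x^2+pT\sum_ia_i$, the constant terms add up to
\[
N\lambda x^2+T\sum_i\Big(pa_i-\frac{a_i^2}{2\eta_i}\Big)=\frac{Np^2}{4\lambda}+\frac T2\sum_i\eta_i(p^2-h_i^2)=\hat C .
\]
Therefore
\begin{equation}\label{eq:key}
C=\hat C+\sum_{i=1}^ND^i\ \ge\ \hat C .
\end{equation}

\emph{Attainment.} We have $D^i=0$ exactly when $\alpha^i=a_i$ and $X^i_T=x$. Put $u^i:=r-a_i-\beta^i$. By \eqref{eq:bank} and $x=\ell+rT$, these two conditions read
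\[
\alpha^i=a_i,\qquad Z^i=\ell+\int_0^Tu^i_t\,dt .
\]
As $\bar a=r$, clearing reads $\sum_iu^i=0$. So an allocation has a clearing profile with all $D^i=0$ if and only if it satisfies \eqref{eq:opt}. By Lemma~\ref{lem:firm}(i), such a profile is an equilibrium with price $p$. Condition \eqref{eq:opt} implies $\bar M_0=\ell$, and for any $u$ with sum zero it is met by
\begin{equation}\label{eq:family}
A^i_t=\ell+\sigma_iW^i_t+\int_0^tu^i_s\,ds .
\end{equation}
Together with \eqref{eq:key}, this proves (7) and the characterisation \eqref{eq:opt}.

\emph{Efforts, price and trades.} By Proposition~\ref{prop:eq}(i), every equilibrium of an optimal allocation costs $\hat C$. So all $D^i$ vanish, which is (5). Lemma~\ref{lem:firm}(ii) then gives $P=h_i+a_i/\eta_i=p$, which is (4). Since $D^i=0$ is attainable, \eqref{eq:square} shows that the best responses to $p$ are exactly the strategies with $D^i=0$. These are the ones with $\alpha^i=a_i$ and \eqref{eq:trade}. Adding $2t-T$ to one firm's rate and subtracting it from another's preserves both \eqref{eq:trade} and clearing. The case $u=0$ gives \eqref{eq:rate}. This proves (6).

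\emph{Allocations.} The price has zero volatility by (4). Summing \eqref{eq:opt} and conditioning gives $\sum_iM^i_t=N\ell+\sum_i\sigma_iW^i_t$, and \eqref{eq:gamma} follows by comparing integrands. If $m_1+\dots+m_N=N\ell$, the choice $u^i=(m_i-\ell)/T$ in \eqref{eq:family} gives $M^i=m_i+\sigma_iW^i$. This proves (2), (3) and the optimality of tracking. Finally, take $u^1=-u^2=\tW^0$ and the other $u^i$ zero. As $\int_0^T\tW^0_t\,dt=\int_0^T(T-t)\,d\tW^0_t$, we get $\gamma^{1,0}_t=\sigma_1k_1+T-t$. So $\gamma$ is not unique, which completes (1).
\end{proof}

\begin{Remark}[The sign of the trade]\label{rem:sign}
Item (6) of \cite[Theorem 5.1]{AB} prints the last expression in \eqref{eq:rate} without the minus sign. With that rate the final bank would be $x+2T(a_i-r)$ instead of $x$, which is optimal only if $a_i=r$. The abatement term in the formula for $\hat B^i_0$ in \cite[Proposition 4.1]{AB} likewise has its sign reversed. In the corrected form \eqref{eq:rate}, firms that abate more than the average are sellers.
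\end{Remark}

\subsection{Extensions}

\paragraph{The closed-form objective.}
In \cite{AB}, the cost of an allocation is evaluated by inserting in \eqref{eq:C} the expressions
\begin{equation}\label{eq:closed}
\alpha^i=\eta_i(\hat P-h_i),\qquad X^i_T=-\frac{\hat P_T}{2\lambda},\qquad
\hat P_t=f(0)(T\bar H-\bar M_0)-\int_0^tf(s)\,d(\bar M-\bar W)_s ,
\end{equation}
where $f(t)=2\lambda/(1+2\lambda\bar\eta(T-t))$ and $\bar W:=\frac1N\sum_i\sigma_iW^i$. These make sense for every allocation, even when no rate in $\LL$ delivers the total trade they call for (see the Appendix). One may therefore also read the original theorem with \eqref{eq:closed} as the \emph{definition} of the objective. The same identity covers that reading, where it reduces to the variance decomposition used in \cite{AB}.

\begin{Proposition}\label{prop:closed}
Define $C(\bA)$ by \eqref{eq:C} and \eqref{eq:closed}. Its minimum over all allocations with $\bar M_0=\ell$ is $\hat C$. It is attained if and only if $\hat P$ has zero volatility, and this is equivalent to \eqref{eq:gamma}. Items {\upshape(1)--(5)} and {\upshape(7)} hold for this problem. Item {\upshape(6)} holds whenever the equations \eqref{eq:trade} have solutions in $\LL$, in particular under \eqref{eq:opt}.
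\end{Proposition}

\begin{proof}
The process $\hat P$ is a square-integrable martingale, and $\hat P_0=f(0)(T\bar H-\ell)=p$ by \eqref{eq:const}. Hence $\E[\alpha^i_t]=a_i$ and $\E[X^i_T]=x$. When \eqref{eq:scalar} is inserted in \eqref{eq:C}, the linear terms add up to $p\sum_i(Ta_i-x)=-pN\ell$, as before. So \eqref{eq:key} holds. All $D^i$ vanish if and only if $\hat P\equiv p$. Since $f>0$, this says that $\bar M-\bar W$ is constant, which is \eqref{eq:gamma}. This gives (4), (5) and (7). The allocations \eqref{eq:family} satisfy \eqref{eq:gamma}, so the examples proving (1)--(3) still apply. Item (6) follows from \eqref{eq:square} as above.
\end{proof}

\paragraph{General shocks.}
The proof of \eqref{eq:opt} and of items (4)--(7) uses only that the shocks $\sigma_iW^i_T$ are centred, square integrable and known at time $T$. These conclusions therefore hold for any such shocks on any filtration, with $M^i_0$ read as $\E[A^i_T]$. In place of \eqref{eq:family}, the regulator can deliver the amount \eqref{eq:opt} in one transfer at time $T$.

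\section{Comparison with existing proofs}\label{sec:comp}

The argument of \cite{AB} has four stages:
\begin{enumerate}[\upshape(a)]
\item compute the adapted gradient of $J^i$, and solve a stochastic differential equation for the best response;
\item derive and solve an equation for the equilibrium price under market impact;
\item pass to the frictionless limit;
\item parametrise allocations by martingale representation, and minimise a Lagrangian involving the quadratic variation of the price.
\end{enumerate}
In \cite{AABT} the market is frictionless from the start, which removes (c), and Jensen's inequality shortens (d). Stages (a) and (b) remain, as Theorems 3.1 and 3.2 of that paper.

Here all four stages are replaced by the scalar identities \eqref{eq:scalar}, the cancellation \eqref{eq:cancel}, and one exchange of trading for abatement. The proof of Theorem~\ref{thm:main} does not even need to know that equilibrium prices are martingales. Stochastic integrals enter it only to express the answer in terms of $\gamma$.

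The longer route does give more than the theorem. It yields prices under suboptimal policies and under market impact, which we do not derive.

\section{Conclusion}

In the frictionless linear-quadratic model, once $\bar M_0=\ell$, the social cost of any clearing profile exceeds $\hat C$ by a weighted squared distance from the constant efforts $a_i$ and the final position $x$. The regulator can bring this distance to zero by refunding the firms' shocks, and at the price $p$ no firm then gains by deviating. The theorem of Aïd and Biagini follows from these two facts.

\appendix
\section{A trade that no square-integrable rate delivers}

If $Y=\int_0^Tu_s\,ds$ with $u\in\LL$, then, as $t\uparrow T$,
\[
\E\big[(Y-\E_t[Y])^2\big]\le\E\Big[\Big(\int_t^Tu_s\,ds\Big)^2\Big]\le(T-t)\,\E\int_t^Tu_s^2\,ds=o(T-t).
\]
For $Y=\tW^0_T$ the left-hand side equals $T-t$, so $\tW^0_T$ is not of this form. This is a special case of the reachability criterion of Bank, Soner and Voß (2017) \cite[Lemma 5.4]{BSV}.

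Now start from the allocation in item (3), add $\tW^0$ to $A^1$ and subtract it from $A^2$. The result satisfies $\bar M_0=\ell$ and \eqref{eq:gamma}, but not \eqref{eq:opt}, and \eqref{eq:trade} has no solution in $\LL$ for $i=1,2$. The problem of Proposition~\ref{prop:closed} thus has the same value as that of Theorem~\ref{thm:main}, but strictly more minimisers.

\begin{thebibliography}{99}

\bibitem{AABT} R.~Aïd, M.~Arduca, S.~Biagini and L.~Taschini. Emission impossible: Balancing environmental concerns and inflation. arXiv:2501.16953, 2025.

\bibitem{AB} R.~Aïd and S.~Biagini. Optimal dynamic regulation of carbon emissions market: A variational approach. arXiv:2102.12423, 2021. Journal version: \emph{Mathematical Finance} 33, 80--115, 2023.

\bibitem{ACF} R.~Aïd, F.~Cannerozzi and G.~Ferrari. A stationary mean-field model for carbon Market Stability Reserve. arXiv:2610.33132, 2026.

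\bibitem{BSV} P.~Bank, H.~M.~Soner and M.~Voß. Hedging with temporary price impact. \emph{Mathematics and Financial Economics} 11, 215--239, 2017. arXiv:1510.03223.

\bibitem{BL} O.~Bonesini and G.~Lanaro. Mean-field model for pollution abatement via cap and trade mechanism. arXiv:2607.22638, 2026.

\bibitem{CFH} R.~Carmona, M.~Fehr and J.~Hinz. Optimal stochastic control and carbon price formation. \emph{SIAM Journal on Control and Optimization} 48, 2168--2190, 2009.

\bibitem{CFHP} R.~Carmona, M.~Fehr, J.~Hinz and A.~Porchet. Market design for emission trading schemes. \emph{SIAM Review} 52, 403--452, 2010.

\bibitem{KT} S.~Kollenberg and L.~Taschini. Emissions trading systems with cap adjustments. \emph{Journal of Environmental Economics and Management} 80, 20--36, 2016.

\bibitem{Mo} W.~D.~Montgomery. Markets in licenses and efficient pollution control programs. \emph{Journal of Economic Theory} 5, 395--418, 1972.

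\bibitem{Ru} J.~D.~Rubin. A model of intertemporal emission trading, banking, and borrowing. \emph{Journal of Environmental Economics and Management} 31, 269--286, 1996.

\bibitem{We} M.~L.~Weitzman. Prices vs.\ quantities. \emph{Review of Economic Studies} 41, 477--491, 1974.

\end{thebibliography}

\end{document}
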